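# Exact Finite-Sample Minimax Robust Hypothesis Testing Under Mean and Variance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty classes defined by bounds on the mean and the variance admit asymptotically minimax robust tests, but no pair of distributions is least favorable for all priors. This paper determines when the asymptotic solution is nevertheless exact. That solution is supported on two points, so its log-likelihood ratio lies on a lattice. For all large sample sizes, it is shown to be exactly least favorable if and only if the log prior odds lie on this lattice. The minimax error probability is then a binomial sum, and it is attained by an explicit test. For symmetric classes and equal priors, exactness holds at every large even sample size and fails by a constant factor at every odd one. Exact Neyman–Pearson tests and an exactly minimax estimator of a mean under a variance bound are also obtained.

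## I. Introduction

A minimax robust test minimizes the worst-case error probability over two uncertainty classes. Its performance can be evaluated exactly when least favorable distributions (LFDs) are available, because the composite problem is then as hard as one simple problem.

Gül [1] showed that the LFDs of a finite-sample minimax robust (FMR) test can be found from the asymptotically minimax robust (AMR) design, which maximizes the $u$-affinity
$$D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu .$$
The method recovers the total variation and band model solutions. For classes defined by the first two moments, the conclusion in [1] is that the design is AMR but not FMR.

The FMR property, however, concerns all priors and all sample sizes at once. Its failure leaves a natural question open: *at which priors and sample sizes are the asymptotic LFDs of these moment classes exactly least favorable?* The answer turns out to be arithmetic.

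### A. Related work

Exact finite-sample solutions were found by Huber [2] for contamination and total variation neighborhoods, by Huber and Strassen [3] for 2-alternating capacities, and by Kassam [4] for density bands. They rest on a stochastic ordering of the likelihood ratio. Huber [5] also inverted such tests to obtain exactly minimax location estimates.

For moment classes, this ordering can fail, as shown by Magesh et al. [6], who turn to numerical optimization. Error exponents were studied by Pandit and Meyn [7]. Finite-sample bounds for convex classes appear in [8], [9], and the exactness results of [9] again assume stochastic ordering. Gül [10] constructed a pair that maximizes every $D_u$ without being FMR. For given means and variances, the optimality of a two-point pair for $D_u$ is due to Nishiyama [11]. It is closely related to Matsumoto's reverse tests [12].

In mean estimation under a variance bound, Catoni [13] introduced scores lying between the logarithms of two quadratics. Lower bounds and optimal leading constants were developed further in [14], [15]. These results are bounds, and they do not identify the minimax probability itself.

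The score used below is of Catoni's type. The proofs also use the exponential change of measure of Bahadur and Rao [16].

### B. Summary of the paper and its contributions

1. For large sample sizes, the asymptotic LFDs are exactly least favorable whenever the prior odds equal a value of their likelihood ratio. An explicit minimax test is given (Theorem III.1). No boundedness or higher moment is assumed.
2. Between two such values, the asymptotic LFDs are not least favorable at any sample size. Away from the lattice, the gap is a constant factor (Theorem III.4).
3. In the Neyman–Pearson formulation, exactness holds on whole intervals of false-alarm levels (Theorem III.5).
4. For symmetric classes, exactness is decided by the parity of the sample size (Corollary IV.1). This gives a finite-variance counterpart of Huber's exact estimation theorem (Corollary IV.2).

The sample size at which exactness begins depends on the classes and is not computed explicitly.

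### C. Outline of the paper

Section II introduces the classes and their asymptotic solution. Section III contains the exact results. Section IV treats symmetric classes and estimation, Section V gives examples, and Section VI concludes. The two longer proofs are in the appendices.

### D. Notations

For a number $p$, let $\bar p=1-p$ and $\operatorname{logit}p=\log(p/\bar p)$. For real $t$, let $\langle t\rangle=\min(t^2,1)$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the classes and on a compact subset of $(0,1)$ containing $u$, unless stated otherwise. Dependence on a parameter $L$ is shown by a subscript.

## II. Mean–Variance Classes and Their Asymptotic Solution

### A. Minimax Robustness Concepts

Let $m_0<m_1$ and $\sigma_0,\sigma_1>0$. Under $\mathcal H_j$, the real observations $Y_1,\dots,Y_n$ are i.i.d. with distribution $G_j\in\mathscr G_j$, where
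$$\mathscr G_0=\{G:\mathbb E_G Y\le m_0,\ \operatorname{Var}_G Y\le\sigma_0^2\},\qquad
\mathscr G_1=\{G:\mathbb E_G Y\ge m_1,\ \operatorname{Var}_G Y\le\sigma_1^2\}.\tag{1}$$
A test $\delta:\mathbb R^n\to[0,1]$ has error probabilities $P_F(\delta,G_0)=\mathbb E_{G_0}\delta$ and $P_M(\delta,G_1)=1-\mathbb E_{G_1}\delta$. For priors $\pi_0$ and $\pi_1=1-\pi_0$, the minimax error probability is
$$R_n=\inf_\delta\ \sup_{(G_0,G_1)\in\mathscr G_0\times\mathscr G_1}\ \{\pi_0P_F(\delta,G_0)+\pi_1P_M(\delta,G_1)\}.$$
The Bayes error of every pair in the classes is at most $R_n$. A pair attaining $R_n$ is called *exactly least favorable* for this prior and sample size.

### B. Asymptotically Least Favorable Distributions

The monic quadratic taking the value $-\sigma_j^2$ at $m_j$, $j=0,1$, has roots $y_-<m_0<m_1<y_+$. Let $\hat G_j$ be the distribution on $\{y_-,y_+\}$ with mean $m_j$. Its variance is $\sigma_j^2$.

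After the change of variable $X=(Y-y_-)/(y_+-y_-)$, the distribution $\hat G_j$ is Bernoulli with parameter $p_j$, where $0<p_0<p_1<1$. The bounds in (1) become $p_j$ and $p_j\bar p_j$. This normalization is used throughout Sections II and III and the appendices. Put
$$h=\operatorname{logit}p_1-\operatorname{logit}p_0,\qquad Z=\mathbf 1\{X\ge\tfrac12\},\qquad \xi=X-Z,\qquad K=\sum_{i=1}^nZ_i .$$
Thus $|\xi|$ is the distance from $X$ to $\{0,1\}$.

For $u\in(0,1)$, define
$$\begin{aligned}
A(x)&=(1-x)^2+2A_*x(1-x)+e^{uh}x^2, & A_*&=\frac{e^h-e^{uh}}{\bar u(e^h-1)},\\
B(x)&=(1-x)^2+2B_*x(1-x)+e^{-\bar uh}x^2, & B_*&=\frac{e^{uh}-1}{u(e^h-1)}.
\end{aligned}$$

**Lemma II.1 (Robust score).** *The quadratics $A,B$ are positive and strictly convex, with minimizers $x_A<0$ and $x_B>1$. Let $[x]$ denote $x$ clipped to $[x_A,x_B]$, and set*
$$\psi(x)=\frac{\log A([x])}{2u}-\frac{\log B([x])}{2\bar u}.$$
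*Then $\psi$ is bounded and nondecreasing, $\psi'\ge c$ on $(x_A,x_B)$, $\psi(0)=0$, $\psi(1)=h$, and*
$$A-e^{u\psi}\ge c\,\xi^2,\qquad B-e^{-\bar u\psi}\ge c\,\xi^2.\tag{2}$$

*Proof.* For $v>0$, the function $(1-e^{-vh})/v$ decreases and $\sinh(vh/2)/v$ increases. Hence
$$1<A_*<e^{uh/2},\qquad e^{-\bar uh}<B_*<e^{-\bar uh/2}.$$
So $A$ and $B$ are positive definite forms in $(1-x,x)$, with $A'(0)>0>B'(1)$. This gives all claims except (2).

Let $f=\bar u\log A+u\log B$. The identities
$$\bar uA_*+uB_*=1,\qquad \bar uA_*e^{-uh}+uB_*e^{\bar uh}=1$$
show that $f$ and $f'$ vanish at $0$ and $1$. By Rolle's theorem, $f'$ has a third zero in $(0,1)$. Its numerator is cubic, so these three zeros are simple and there are no others. Since $f\to\infty$ at $\pm\infty$, it follows that $f>0$ outside $\{0,1\}$ and that $f''(0),f''(1)>0$.

Now $e^{u\psi(x)}=A([x])e^{-f([x])/(2\bar u)}$ and $A(x)\ge A([x])$. Therefore $A-e^{u\psi}$ is positive except for nondegenerate zeros at $0$ and $1$, and it grows quadratically. This proves the first inequality. The second follows in the same way from $e^{-\bar u\psi(x)}=B([x])e^{-f([x])/(2u)}$. ∎

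Let $M=\bar p_0+p_0e^{uh}$. The *deficit* of $G\in\mathscr G_0$ is
$$\eta=1-M^{-1}\,\mathbb E_G\,e^{u\psi(X)}.$$

**Lemma II.2 (Deficit).** *If $G\in\mathscr G_0$ has mean $m$ and variance $\sigma^2$, then*
$$\eta\ge c\min\{1,\ (p_0-m)+(p_0\bar p_0-\sigma^2)+\mathbb E_G\,\xi^2\}.$$
*In particular, $\eta\ge0$, with equality only for $G=\hat G_0$.*

*Proof.* Since $M=\mathbb E_{\hat G_0}A$,
$$M\eta=A(p_0)-A(m)+\tfrac12A''\,(p_0\bar p_0-\sigma^2)+\mathbb E_G[A-e^{u\psi}].$$
If $x_A\le m\le p_0$, then $A(p_0)-A(m)\ge c(p_0-m)$, and (2) gives the claim. If $m<x_A$, translate $G$ to the right until its mean is $x_A$. This does not increase $\eta$, so $\eta\ge c$. ∎

*Remark II.1 (Reflection).* The map $x\mapsto1-x$ exchanges the hypotheses and replaces $(p_0,p_1,u)$ by $(\bar p_1,\bar p_0,\bar u)$. It replaces $A(x)$ by $e^{\bar uh}B(1-x)$ and $\psi(x)$ by $h-\psi(1-x)$. Statements about $\mathscr G_0$ therefore transfer to $\mathscr G_1$.

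Hölder's inequality and Lemma II.2 now give
$$D_u(G_0,G_1)\le(\mathbb E_{G_0}e^{u\psi})^{\bar u}(\mathbb E_{G_1}e^{-\bar u\psi})^{u}\le D_u(\hat G_0,\hat G_1).$$
Thus $(\hat G_0,\hat G_1)$ is the unique maximizer of $D_u$ for every $u\in(0,1)$, in agreement with [11].

### C. Problem Formulation

The $n$-sample likelihood ratio of this pair takes the values
$$t_{n,k}=(p_1/p_0)^k(\bar p_1/\bar p_0)^{n-k},\qquad k=0,\dots,n.$$
Their logarithms form a lattice of span $h$. The Bayes error of the pair is
$$\hat R_n=\sum_{i=0}^n\binom ni\min\{\pi_0p_0^i\bar p_0^{\,n-i},\ \pi_1p_1^i\bar p_1^{\,n-i}\}.$$
The problem is to decide when $R_n=\hat R_n$.

A compact interval $I\subset(p_0,p_1)$ is fixed, and indices with $k/n\in I$ are considered. This covers every fixed prior. Indeed, the indices $k$ for which $t_{n,k}$ is nearest to $\pi_0/\pi_1$ satisfy $k/n\to h^{-1}\log(\bar p_0/\bar p_1)\in(p_0,p_1)$.

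## III. Exact Minimax Robust Tests via the Asymptotic Solution

### A. Priors on the Lattice

Let $q=k/n\in I$, and determine $u\in(0,1)$ from $\operatorname{logit}q=\operatorname{logit}p_0+uh$. Put
$$\kappa_0=\frac1{e^{uh}-1},\qquad \kappa_1=\frac1{e^{\bar uh}-1},\qquad w=\bar u(1+\kappa_0+\kappa_1),\qquad \gamma=w-\kappa_0 .$$
Define the clipped logistic function
$$\Phi(s)=\min\Big\{1,\max\Big\{0,\ \frac{we^s}{u+\bar ue^s}-\kappa_0\Big\}\Big\}$$
and two auxiliary scores
$$\tau_j(x)=[x]([x]-1)\Big(\frac{p_j}{q}[x]+\frac{\bar p_j}{\bar q}(1-[x])\Big),\qquad j=0,1.$$
With $S=\sum_i\psi(X_i)-kh$ and $T_j=\sum_i\tau_j(X_i)$, the proposed test is
$$\hat\delta=\Phi\big(S+\varepsilon\langle T_0\rangle-\varepsilon\langle T_1\rangle\big).\tag{3}$$

**Theorem III.1 (Exact least favorable distributions).** *For every sufficiently small $\varepsilon>0$ there is $n_0=n_0(p_0,p_1,I,\varepsilon)$ such that the following holds. If $n\ge n_0$ and $k/n\in I$, then*
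$$P_F(\hat\delta,G_0)\le P_F(\hat\delta,\hat G_0),\qquad P_M(\hat\delta,G_1)\le P_M(\hat\delta,\hat G_1)\tag{4}$$
*for all $G_j\in\mathscr G_j$. Consequently, if $\pi_0/\pi_1=t_{n,k}$, then $\hat\delta$ is minimax, $(\hat G_0,\hat G_1)$ is the unique exactly least favorable pair, and*
$$R_n=\hat R_n.$$

*Proof.* Proposition III.3 below gives the first inequality, strictly unless $G_0=\hat G_0$.

Under the reflection of Remark II.1, with $k$ replaced by $n-k$, the statistic $S$ changes sign, $T_0$ and $T_1$ are exchanged, and $\Phi(s)$ becomes $1-\Phi(-s)$. Hence $\hat\delta$ becomes $1-\hat\delta$, which gives the second inequality.

On $\{0,1\}^n$, one has $T_0=T_1=0$ and $S=(K-k)h$. By Lemma III.2, $\hat\delta$ there equals
$$\mathbf 1\{K>k\}+\gamma\mathbf 1\{K=k\}.$$
This is a Bayes test between $\hat G_0$ and $\hat G_1$ at odds $t_{n,k}$, so (4) gives a saddle point. Strictness gives uniqueness. ∎

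**Lemma III.2 (Periodization).** *One has $\Phi(0)=\gamma\in(0,1)$ and $\Phi'(0)=uw$. The set $\{0<\Phi<1\}$ is an open interval of length $h$. The function $W(s)=e^{-us}\Phi(s)$ satisfies*
$$\sum_{i\in\mathbb Z}W(s+ih)\le w\quad\text{for all } s,\qquad \sum_{i\in\mathbb Z}W(ih)=w,\qquad \sum_{i\in\mathbb Z}W'(ih)=0.$$

*Proof.* Both $u\kappa_0$ and $\bar u\kappa_1$ are smaller than $1/h$, while $u(1+\kappa_0)$ and $\bar u(1+\kappa_1)$ are larger. Therefore
$$\gamma=\bar u(1+\kappa_1)-u\kappa_0>0,\qquad 1-\gamma=u(1+\kappa_0)-\bar u\kappa_1>0.$$
Differentiation gives $\Phi'(0)=uw$.

The function $\Phi$ rises from $0$ to $1$ as $\bar ue^s/u$ runs from $\kappa_0/(1+\kappa_1)$ to $(1+\kappa_0)/\kappa_1$. The ratio of these endpoints is $e^h$. On this interval, which is a full period,
$$\sum_iW(s+ih)=e^{-us}(\Phi(s)+\kappa_0)=\frac{w}{ue^{-\bar us}+\bar ue^{us}}.$$
By convexity, the denominator is at least $1$, with equality at $s=0$. ∎

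**Proposition III.3 (Worst-case false alarm).** *For every sufficiently small $\varepsilon>0$ there is $n_0$ such that, for $n\ge n_0$, $k/n\in I$ and $G\in\mathscr G_0$,*
$$P_F(\hat\delta,G)\le P_F(\hat\delta,\hat G_0)\exp\big(-\tfrac12n\eta-c\varepsilon\langle n\omega\rangle\big),$$
*where $\omega=\mathbb E_G[\xi\mathbf 1\{Z=0\}]$.*

*Proof.* See Appendix A. ∎

*Remark III.1 (Structure of the test).* The score $\psi$ secures the error exponent. An adversary can still move the two atoms by $O(1/n)$ at almost no cost in that exponent, and this shifts the lattice of $S$ by $O(1)$. The function $\Phi$ makes shifts by a fraction of a period unprofitable. Shifts by whole periods are handled by $T_0$ and $T_1$: the moment constraints force the atoms to move in different directions under the two hypotheses, and $T_j$ has no first-order drift under $\mathcal H_j$.

### B. Priors off the Lattice

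**Theorem III.4 (Strict gap).** *Let $n\ge1$ and $0\le k<n$.*

1. *If $t_{n,k}<\pi_0/\pi_1<t_{n,k+1}$, then $R_n>\hat R_n$.*
2. *For every $r>0$ there is $c_r=c_r(p_0,p_1,I)>0$ such that $R_n\ge(1+c_r)\hat R_n$ whenever $k/n\in I$ and $e^rt_{n,k}\le\pi_0/\pi_1\le e^{-r}t_{n,k+1}$.*

*Both lower bounds hold for the Bayes error of a pair that meets all constraints in (1) with equality.*

*Proof.* For small $d>0$, define four-point distributions by
$$\begin{aligned}
G_0\{\pm d\}&=\tfrac12(\bar p_0-d^2), & G_0\{1\pm d\}&=\tfrac12(p_0+d^2\mp d),\\
G_1\{\pm d\}&=\tfrac12(\bar p_1+d^2\pm d), & G_1\{1\pm d\}&=\tfrac12(p_1-d^2).
\end{aligned}$$
Then $\mathbb E_{G_j}X=\mathbb E_{G_j}X^2=p_j$. The label $Z$ has parameter $p_0+d^2$ under $G_0$ and $p_1-d^2$ under $G_1$.

For fixed $n$, the likelihood ratio tends to $t_{n,K}$ as $d\to0$. For small $d$, the Bayes test is therefore $\mathbf 1\{K>k\}$. Both of its error probabilities are strictly larger than under $(\hat G_0,\hat G_1)$. This proves the first claim.

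For the second claim, take $d^2=\theta/n$ with $\theta$ small. Given the labels, the log-likelihood ratio differs from $\log t_{n,K}$ by a sum of $n$ independent terms. Each term is $O(d)$ and has conditional mean $O(d^2)$ under both hypotheses. By Hoeffding's inequality, the Bayes test agrees with $\mathbf 1\{K>k\}$ with conditional probability at least $1-2e^{-cr^2/\theta}$.

Since $k/n\in I$, every label sequence with $K>k$ is at least $e^{c\theta}$ times more likely under $G_0$ than under $\hat G_0$. The same holds for $K\le k$ under $G_1$ and $\hat G_1$. The Bayes error is thus at least
$$(1-2e^{-cr^2/\theta})\,e^{c\theta}\,\hat R_n .$$
The factor exceeds $1$ for a sufficiently small $\theta$ independent of $n$. ∎

Theorems III.1 and III.4 answer the question of Section II-C. For every fixed prior and all large $n$,
$$R_n=\hat R_n\quad\Longleftrightarrow\quad \pi_0/\pi_1\in\{t_{n,0},\dots,t_{n,n}\}.$$

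### C. Neyman–Pearson Tests

The exact priors are isolated, but the exact false-alarm levels fill intervals.

**Theorem III.5 (Exact levels).** *There are $\gamma_0>0$ and $n_0$, depending only on $p_0,p_1,I$, with the following property. Let $n\ge n_0$, $k/n\in I$, $|\gamma'-\gamma|\le\gamma_0$, and*
$$\alpha=\hat G_0[K>k]+\gamma'\hat G_0[K=k].$$
*Among tests with $\sup_{\mathscr G_0}P_F\le\alpha$, the minimum of $\sup_{\mathscr G_1}P_M$ equals*
$$\hat G_1[K<k]+(1-\gamma')\hat G_1[K=k].$$

*Proof.* See Appendix B. ∎

*Remark III.2.* The operating characteristic of the binomial problem is a polygon. Over the range $I$, the minimax operating characteristic contains a fixed fraction of every edge. By Theorem III.4, it contains none of the vertices in that range.

## IV. Symmetric Classes and Mean Estimation

Let $m_1=-m_0=a\sigma$ with $a>0$, let $\sigma_0=\sigma_1=\sigma$, and let $\pi_0=1/2$. Then $y_\pm=\pm\sigma\sqrt{1+a^2}$ and
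$$\hat R_n=\mathbb P[K>n/2]+\tfrac12\mathbb P[K=n/2],\qquad K\sim\operatorname{Bin}\Big(n,\ \frac12-\frac{a}{2\sqrt{1+a^2}}\Big).\tag{5}$$

**Corollary IV.1 (Parity).** *There are $n_0(a)$ and $c(a)>0$ such that*
$$R_n=\hat R_n\ \text{ for every even } n\ge n_0(a),\qquad R_n\ge(1+c(a))\hat R_n\ \text{ for every odd } n.$$

*Proof.* Here $t_{n,k}=e^{(k-n/2)h}$. For even $n$, apply Theorem III.1 with $k=n/2$. For large odd $n$, apply the second part of Theorem III.4 with $r=h/2$. Its first part covers the finitely many remaining odd $n$. ∎

The next result uses the criterion and the test inversion of Huber [5]. Write $m(G)$ for the mean of $G$.

**Corollary IV.2 (Exactly minimax mean estimation).** *For every $a>0$ and all sufficiently large even $n$,*
$$\min_{\hat m}\ \sup_{G:\operatorname{Var}_GY\le\sigma^2}\ \max\Big\{G[\hat m\ge m(G)+a\sigma],\ G[\hat m\le m(G)-a\sigma]\Big\}=\hat R_n,$$
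*where the minimum is over all randomized estimators. It is attained by a translation equivariant estimator. For every odd $n$, the infimum is at least $(1+c(a))\hat R_n$.*

*Proof.* Every estimator defines a test $\mathbf 1\{\hat m\ge0\}$. Applying it to the two-point and four-point pairs, whose means are exactly $\mp a\sigma$, gives both lower bounds.

For even $n$, use (3) with $k=n/2$, regarded as a function of $\boldsymbol Y=(Y_1,\dots,Y_n)$. Then $u=\gamma=1/2$, so both worst-case error probabilities equal $\hat R_n$. The test is continuous. For small $\varepsilon$ it is also nondecreasing in each observation, because $\psi'\ge c$ on $(x_A,x_B)$ and the $\tau_j$ are Lipschitz and constant on either side of that interval.

Let $\Theta$ be uniform on $(0,1)$ and independent of the data, and define
$$\hat m=\sup\{\theta:\hat\delta(\boldsymbol Y-\theta\boldsymbol 1)>\Theta\}.$$
This is finite and equivariant. The event $\hat m\ge\theta$ implies $\hat\delta(\boldsymbol Y-\theta\boldsymbol 1)\ge\Theta$, and $\hat m\le\theta$ implies the reverse inequality. Taking $\theta=m(G)\pm a\sigma$ and applying (4) completes the proof. ∎

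*Remark IV.1.* By (5) and Stirling's formula, the exact value along even $n$ satisfies
$$R_n\sim\frac{(1+a^2)^{-(n-1)/2}}{a\sqrt{2\pi n}}.$$
The affinity bound $D_{1/2}^n=(1+a^2)^{-n/2}$ therefore exceeds it by a factor of order $\sqrt n$.

## V. Examples

### A. Bounds on the First Two Moments

The moment example of [1], taken here on the real line, is
$$-2\le\mathbb E_{G_0}Y\le-\tfrac12,\quad \mathbb E_{G_0}Y^2\le2,\qquad\quad \tfrac12\le\mathbb E_{G_1}Y\le2,\quad 2\le\mathbb E_{G_1}Y^2\le4.$$
These classes lie inside (1) with $m_1=-m_0=1/2$, $\sigma_0^2=7/4$ and $\sigma_1^2=15/4$. They contain every distribution meeting those bounds with equality, so all results of Section III apply.

The asymptotic LFDs are supported on $\{-1,3\}$, with $p_0=1/8$ and $p_1=3/8$. They do not vary with $u$, unlike the discretized solutions reported in [1]. For large $n$ and $k/n\in I$, they are exactly least favorable at the odds $3^k(5/7)^{n-k}$.

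These odds never equal $1$, so $R_n>\hat R_n$ for all $n$ when the priors are equal. Since $\log(7/5)/\log(21/5)$ is irrational, the distance from $0$ to the lattice is dense in $[0,h/2]$ as $n$ varies. Changing the odds by a factor $e^r$ changes $R_n$ and $\hat R_n$ by at most a factor $e^{|r|}$. Hence, for equal priors,
$$\liminf_{n\to\infty}R_n/\hat R_n=1<\limsup_{n\to\infty}R_n/\hat R_n .$$

### B. Small Sample Sizes

A lower bound on $n$ is necessary in Corollary IV.1. With $\sigma=1$, let $G_1$ put mass $1/(1+a^2)$ at $0$ and the rest at $(1+a^2)/a$, and let $G_0$ be its mirror image. This pair belongs to the classes and has Bayes error $\frac12(1+a^2)^{-n}$. For $a=3/4$ and $n=2$, this equals $0.2048$, whereas $\hat R_2=0.2$.

### C. Vector Observations

Let the observations have mean $\boldsymbol m_j\in\mathbb R^d$ under $\mathcal H_j$ and covariance at most $\Sigma\succ0$. Let $2a>0$ be the Mahalanobis distance between the means, and put $\boldsymbol v=(\boldsymbol m_1-\boldsymbol m_0)/(2a)$.

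After centering, projection onto $\Sigma^{-1}\boldsymbol v$ gives the symmetric problem with $\sigma=1$. Conversely, the two-point and four-point pairs can be placed on the line through the means, because $\boldsymbol v\boldsymbol v^\top\preceq\Sigma$. Corollary IV.1 therefore holds in every dimension, with the same constants.

## VI. Conclusion

For mean–variance classes, the asymptotic LFDs solve the finite-sample problem exactly at large sample sizes precisely when the prior produces a tie in their likelihood ratio test. This gives closed-form minimax values for testing and estimation without stochastic ordering. The smallest admissible sample size, the minimax value between lattice points, and uniformity as the two means approach each other remain open.

## Appendix A: Proof of Proposition III.3

Let $\Lambda=n\eta$ and $0<\varepsilon\le1$. The constants below do not depend on $\varepsilon$, $n$, $k$ or $G$, and $n$ is assumed large.

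**1. Change of measure.** For $v\in\mathbb R^3$, define
$$\Gamma(v)=\varepsilon\langle v_2\rangle-\varepsilon\langle v_3\rangle,\qquad F(v)=e^{-uv_1}\Phi(v_1+\Gamma(v))=e^{u\Gamma(v)}W(v_1+\Gamma(v)).$$
Both $F(v)$ and its local Lipschitz constant at $v$ are at most $Ce^{-u|v_1|}$. Hence
$$|F(v)-F(v')|\le C|v-v'|\big(e^{-u|v_1|}+e^{-u|v_1'|}\big).\tag{6}$$

Let $\tilde G$ be the distribution proportional to $e^{u\psi}G$. Then
$$P_F(\hat\delta,G)=M^ne^{-ukh}(1-\eta)^nJ,\qquad J=\mathbb E_{\tilde G}F(S,T_0,T_1).$$
For $G=\hat G_0$, the tilted distribution is Bernoulli with parameter $q$. In that case $J$ equals
$$\hat J=\sum_ib_iW_i,\qquad b_i=\mathbb P[\operatorname{Bin}(n,q)=k+i],\qquad W_i=W(ih).$$
It suffices to prove
$$\log(J/\hat J)\le\tfrac12\Lambda-c\varepsilon\langle n\omega\rangle.\tag{7}$$

Stirling's formula gives $b_0\asymp n^{-1/2}$. The ratios of consecutive binomial probabilities give $|b_i/b_0-1|\le Ci^2/n$ for all $i\in\mathbb Z$. By Lemma III.2,
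$$H:=wb_0-\hat J=O(b_0/n).\tag{8}$$
In particular, $J/\hat J\le C\sqrt n$, so (7) holds when $\Lambda\ge2\log n$. From now on, assume $\Lambda<2\log n$.

**2. Distributions with a small deficit.** By Lemma II.2, the quantities $\mathbb E_G\xi^2$, $p_0-\mathbb E_GX$ and $\mathbb E_GX(1-X)$ are all $O(\eta)$. Since $X(1-X)=(1-2Z)\xi-\xi^2$,
$$\omega=O(\sqrt\eta),\qquad \mathbb E_G[\xi\mathbf 1\{Z=1\}]=\omega+O(\eta),\qquad G[Z=1]=p_0-2\omega+O(\eta).$$

Let $\zeta=(\psi(X)-hZ,\tau_0(X),\tau_1(X))$. This vector is bounded and satisfies $|\zeta|\le C|\xi|$. On $\{Z=z\}$ it equals $\dot\zeta_z\xi+O(\xi^2)$, where $\dot\zeta_z=(\psi',\tau_0',\tau_1')(z)$. Therefore
$$\mu_z:=\mathbb E_{\tilde G}[\zeta\mid Z=z]=\frac{\omega\,\dot\zeta_z}{\hat G_0\{z\}}+O(\eta),\qquad \mathbb E_{\tilde G}[\,|\zeta|^2\mid Z=z]=O(\eta).\tag{9}$$

Let $\nu$ be the first coordinate of $\mu_1-\mu_0$, and let $\tilde q=\tilde G[Z=1]$. Expanding the tilted label probabilities gives
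$$\lambda:=\operatorname{logit}\tilde q-\operatorname{logit}q=-\frac{2\omega}{p_0\bar p_0}+u\nu+O(\eta).\tag{10}$$
Both $\lambda$ and $\nu$ are $O(\sqrt\eta)$.

Take two independent i.i.d. sequences having the $\tilde G$-laws of $\zeta$ given $Z=1$ and given $Z=0$. For $-k\le i\le n-k$, let $U_i$ be the sum of the first $k+i$ terms of the first sequence and the first $n-k-i$ terms of the second. With $\boldsymbol h=(h,0,0)$,
$$J=\sum_i\tilde G[K=k+i]\ \mathbb EF(i\boldsymbol h+U_i).\tag{11}$$
By (9), each coordinate of $U_i$ has variance $O(\Lambda)$. By (9) and the boundedness of $\zeta$,
$$\mathbb E|U_i-U_{i'}|^2\le C(i-i')^2\eta,\qquad \mathbb E\,e^{\vartheta\cdot(U_i-\mathbb EU_i)}\le e^{C|\vartheta|^2\Lambda}\quad(|\vartheta|\le4).\tag{12}$$

The means satisfy $\mathbb EU_i=\mathbb EU_0+i(\mu_1-\mu_0)$ and
$$\mathbb EU_0=n\omega\,\boldsymbol d_0+O(\Lambda),\qquad
\boldsymbol d_0=\frac q{p_0}\dot\zeta_1+\frac{\bar q}{\bar p_0}\dot\zeta_0=\frac1{p_0\bar p_0}\Big(\frac{2(q-p_0)}u,\ 0,\ p_1-p_0\Big).\tag{13}$$
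The last two coordinates follow from $\tau_j'(1)=p_j/q$ and $\tau_j'(0)=-\bar p_j/\bar q$. For the first coordinate, note that (2) gives $u\psi'(z)=A'(z)/A(z)$ at $z=0,1$, and use
$$\frac q{p_0}=\frac{A(1)}M,\qquad \frac{\bar q}{\bar p_0}=\frac{A(0)}M,\qquad A'(0)+A'(1)=2(A(1)-A(0)).$$

**3. The periodized bound.** Suppose $|i_0|\le Cn\sqrt\eta$. Then $\mathbb EU_{i_0}=n\omega\boldsymbol d_0+O(\Lambda)$. Using $\langle s+t\rangle\le2\langle s\rangle+2\langle t\rangle$, the second and third coordinates of $U_{i_0}$ satisfy
$$\mathbb E\langle U_{i_0,2}\rangle\le C\Lambda,\qquad \mathbb E\langle U_{i_0,3}\rangle\ge c\langle n\omega\rangle-C\Lambda .$$
For $s,t\in[0,1]$, one has $e^{s-t}\le1+2s-t/2$. Lemma III.2 therefore yields
$$\sum_{i\in\mathbb Z}\mathbb EF(i\boldsymbol h+U_{i_0})\le w\,\mathbb Ee^{u\Gamma(U_{i_0})}\le w\big(1+C\varepsilon\Lambda-c\varepsilon\langle n\omega\rangle\big).\tag{14}$$

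Let $L\ge1$ be a constant, to be chosen in Step 6.

**4. The case $n\sqrt\eta\ge L$.** The first coordinate of $i\boldsymbol h+\mathbb EU_i$ is affine in $i$, with slope $h+\nu$ and intercept $O(n\sqrt\eta)$. Choose an integer $i_0=O(n\sqrt\eta)$ at which its absolute value is at most $2h$. Since $i_0=o(n)$, this index is admissible.

Let $s$ be the first coordinate of either $i\boldsymbol h+U_i$ or $i\boldsymbol h+U_{i_0}$. Then $|\mathbb Es|\ge h|i-i_0|/2-2h$. With $\theta=u/\sqrt{1+\Lambda}$, (12) gives
$$\mathbb Ee^{-2u|s|}\le\mathbb Ee^{-2\theta|s|}\le Ce^{-\theta h|i-i_0|}.$$
By (6), (12) and the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\big|F(i\boldsymbol h+U_i)-F(i\boldsymbol h+U_{i_0})\big|
\le C\sqrt\eta\sum_{i\in\mathbb Z}|i|e^{-\theta h|i|/2}\le C\sqrt\eta\,(1+\Lambda).$$

Since $\tilde q=q+O(\sqrt\eta)$, Stirling's formula at the mode gives
$$\max_i\tilde G[K=k+i]\le b_0(1+C\sqrt\eta+C/n).$$
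In the present case, $1/n\le\sqrt\eta\le\Lambda/L$. Combining these estimates with (8), (11) and (14),
$$\log(J/\hat J)\le C\Lambda\big(\varepsilon+L^{-1}+\sqrt\eta\big)-c\varepsilon\langle n\omega\rangle.\tag{15}$$

**5. The case $n\sqrt\eta<L$.** Here $G$ may be arbitrarily close to $\hat G_0$, so the first-order terms must cancel exactly. Put $\rho=\Lambda+(n\omega)^2$. Then
$$\Lambda\le1,\qquad |n\omega|\le CL,\qquad |\lambda|\le CL/n,\qquad \eta\le\rho/n .$$

Since $q$ maximizes $x^k(1-x)^{n-k}$, one has $\tilde G[K=k]\le b_0$, and hence
$$\tilde G[K=k+i]\le b_ie^{i\lambda}.$$
Write $W_i'=W'(ih)$, and define $Q_i$ by
$$F(i\boldsymbol h+v)=W_i+W_i'v_1+Q_i(v).$$
Let $s_0$ be the first coordinate of $\mathbb EU_0$. As $F\ge0$, (11) gives $J\le J_1+J_2$, where
$$J_1=\sum_ib_ie^{i\lambda}\big(W_i+W_i'(s_0+i\nu)\big),\qquad J_2=\sum_ib_ie^{i\lambda}\,\mathbb EQ_i(U_i).$$

*The linear part.* By Lemma III.2, $W_i'=-uW_i+uw\mathbf 1\{i=0\}$. Therefore $\sum_ib_iW_i'=uH$ and $iW_i'=-uiW_i$.

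Let $\beta$ be the $\operatorname{Bin}(n,p_0)$ mass function. Then $b_ie^{-uih}/b_0=\beta(k+i)/\beta(k)$ and $\kappa_0=\bar qp_0/(q-p_0)$. De Moivre's telescoping identity
$$\sum_{l>k}(l-np_0)\beta(l)=(n-k)p_0\beta(k)$$
thus gives $\sum_ib_iW_i\,(i+n(q-p_0))=n(q-p_0)\,b_0(\kappa_0+\gamma)$. Equivalently,
$$\sum_i i\,b_iW_i=n(q-p_0)H.$$

Expand $e^{i\lambda}$, using the exponential decay of $W_i$ and $W_i'$ and the bound $s_0=O(\sqrt\rho)$. This yields
$$J_1=\hat J+H\big[n(q-p_0)(\lambda-u\nu)+us_0\big]+O_L\big(b_0\sqrt{\eta\rho}\big).$$
By (10) and (13), the terms in $n\omega$ inside the bracket cancel, leaving $O(\Lambda)$. Hence
$$J_1=\hat J+O_L(b_0\rho/\sqrt n).\tag{16}$$

*The remainder.* The function $F$ is smooth on a ball of fixed radius around each $i\boldsymbol h$. Its gradient at the center is $(W_i',0,0)$, and its second derivatives on the ball are $O(e^{-uh|i|})$. Together with the Lipschitz bound of Step 1, this gives $Q_i(0)=0$ and
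$$|Q_i(v)-Q_i(v')|\le Ce^{-uh|i|}\,|v-v'|\big(|v|e^{|v|}+|v'|e^{|v'|}\big).$$

By (9), $|\mathbb EU_i|\le C(n|\omega|+\Lambda)$ for every admissible $i$. Since $|v|^2e^{2|v|}\le C\sum_{l=1}^3(\cosh4v_l-1)$, (12) implies
$$\mathbb E\,|U_i|^2e^{2|U_i|}\le C_L\rho .$$
Using (12) and the Cauchy–Schwarz inequality once more,
$$\mathbb E|Q_i(U_0)|\le C_Le^{-uh|i|}\rho,\qquad \mathbb E|Q_i(U_i)-Q_i(U_0)|\le C_L|i|e^{-uh|i|}\sqrt{\eta\rho}.$$

Also, $|b_ie^{i\lambda}/b_0-1|\le C_Li^2/n$ for all $i\in\mathbb Z$. It follows that
$$J_2=b_0\sum_{i\in\mathbb Z}\mathbb EQ_i(U_0)+O_L(b_0\rho/\sqrt n).$$
By Lemma III.2, $\sum_iQ_i(v)=\sum_iF(i\boldsymbol h+v)-w$. Apply (14) with $i_0=0$, add (16), and use (8) together with $\rho\le\Lambda+C_L\langle n\omega\rangle$. The result is
$$\log(J/\hat J)\le C\varepsilon\Lambda-c\varepsilon\langle n\omega\rangle+\frac{C_L}{\sqrt n}\big(\Lambda+\langle n\omega\rangle\big).\tag{17}$$

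**6. Choice of constants.** Choose $\varepsilon$ small and $L$ large so that $C(\varepsilon+L^{-1})\le1/4$ in (15) and (17). Then choose $n_0$ large, recalling that $\eta<2\log n/n$. Both bounds now imply (7). ∎

## Appendix B: Proof of Theorem III.5

Fix $\varepsilon$ as in Theorem III.1. Constants may now depend on it. With $\rho=n\eta+(n\omega)^2$, Proposition III.3 gives
$$P_F(\hat\delta,\hat G_0)-P_F(\hat\delta,G)\ge c\min(1,\rho)\,P_F(\hat\delta,\hat G_0).\tag{18}$$
This margin will absorb a change of the randomization.

Under $\mathcal H_1$, with the tilt $e^{-\bar u\psi}$, the analogue of (13) holds with
$$\boldsymbol d_1=\frac q{p_1}\dot\zeta_1+\frac{\bar q}{\bar p_1}\dot\zeta_0 .$$
Its last two coordinates are $(p_0-p_1)/(p_1\bar p_1)$ and $0$. Hence $\boldsymbol d_0$ and $\boldsymbol d_1$ are linearly independent, uniformly over $q\in I$.

Choose a smooth function $\chi_0$ on $\mathbb R^3$ with $\chi_0(0)=1$ and
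$$\nabla\chi_0(0)\cdot\boldsymbol d_0=u\,d_{0,1},\qquad \nabla\chi_0(0)\cdot\boldsymbol d_1=-\bar u\,d_{1,1},\tag{19}$$
where $d_{j,1}$ is the first coordinate of $\boldsymbol d_j$. Let its support be a ball so small that $\Phi(v_1+\Gamma(v))$ stays away from $0$ and $1$ on it. The function and its first two derivatives can be bounded uniformly over $I$. Put
$$\chi=\mathbf 1\{K=k\}\,\chi_0(S,T_0,T_1),\qquad \delta'=\hat\delta+(\gamma'-\gamma)\chi .$$
For small $\gamma_0$, $\delta'$ takes values in $[0,1]$.

The change of measure in Appendix A gives
$$\frac{\mathbb E_G\chi}{\mathbb E_{\hat G_0}\chi}=(1-\eta)^n\,\frac{\tilde G[K=k]}{b_0}\ \mathbb E\big[e^{-uU_{0,1}}\chi_0(U_0)\big].$$
This ratio is $O(1)$ for every $G\in\mathscr G_0$, because $\tilde G[K=k]\le b_0$. If $\rho\le1$, the first two factors are $1+O(n\eta)$, and the third is $1+O(\rho)$ by Taylor's theorem, (13) and (19). Since $\mathbb E_{\hat G_0}\chi\le P_F(\hat\delta,\hat G_0)/\gamma$,
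$$|\mathbb E_G\chi-\mathbb E_{\hat G_0}\chi|\le C\min(1,\rho)\,P_F(\hat\delta,\hat G_0).$$

For small $\gamma_0$, (18) therefore shows that $\hat G_0$ maximizes $P_F(\delta',\cdot)$ over $\mathscr G_0$. The reflected argument, with the second condition in (19), shows that $\hat G_1$ maximizes $P_M(\delta',\cdot)$ over $\mathscr G_1$.

On $\{0,1\}^n$, the test $\delta'$ equals $\mathbf 1\{K>k\}+\gamma'\mathbf 1\{K=k\}$. The Neyman–Pearson lemma for $(\hat G_0,\hat G_1)$ gives the matching lower bound. ∎
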